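\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\FDR}{\operatorname{FDR}}
\newcommand{\FDP}{\operatorname{FDP}}
\newcommand{\Pow}{\operatorname{Pow}}
\newcommand{\cH}{\mathcal H}
\newcommand{\cF}{\mathcal F}
\newcommand{\cS}{\mathcal S}
\newcommand{\cD}{\mathcal D}
\newcommand{\cK}{\mathcal K}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cP}{\mathcal P}
\newcommand{\cG}{\mathcal G}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf 1}

\title{The sharp discovery boundary for a continuum of hypotheses\\ under FDR control in Gaussian white noise}
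\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A function $f$ on the $d$-dimensional torus is observed in Gaussian white noise of level $n^{-1/2}$, and ``$f(t)\le0$'' is tested at every point $t$. The false discovery rate, measured by volume, must be controlled over a given Nikolskii ball of smoothness $s\le1$. We consider a $\beta$-H\"older ball inside it, $s\le\beta\le1$, and signals that reach a level $\rho$ on a set of volume at least $v$, where $v\le\exp(-(\log n)^\eps)$. We determine when almost all of that set can be discovered. There are two conditions. The first is obtained with its exact constant and contains no price for smoothing bias. The second is the price of validity over the larger ball and is obtained in exact order. One procedure, which knows none of the signal parameters, attains the exact constant in the first condition and loses a power of $\log\log n$ in the second. Unweighted step-up procedures cannot reach this boundary, whichever valid $p$-values they use. They lose at least a factor $2^{d/(2\beta+d)}$ when the smoothness is known, and at least a power of $n$ when the larger ball is rougher. For images of bounded variation no single hypothesis is testable, yet the procedure controls the FDR and has power tending to one above the boundary.

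\medskip\noindent\textit{Keywords:} adaptation; continuous testing; false discovery rate; minimax separation; multiple testing; sharp constant.
\end{abstract}

\section{Introduction}

\subsection{Motivations}

Blanchard, Delattre and Roquain \cite{BDR} extended the step-up procedure of Benjamini and Hochberg \cite{BH} to uncountable families of hypotheses. Given a $p$-value for each hypothesis, their procedure controls the expected proportion of the rejected volume that is rejected in error. A leading example is the white noise model, in which one looks for the set where a signal is positive.

Section~6.2 of \cite{BDR} leaves the question of power open, and points to an obstacle. A $p$-value for ``$f(t)\le0$'' has to allow for the largest bias that the model permits. By a result of Cai and Low \cite{CL}, it cannot benefit from a signal that is smoother than was assumed. The user therefore seems forced to know the regularity of the signal, and to pay for the worst case at each point.

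This argument concerns single tests, whereas a single point has no weight in the false discovery rate (FDR). We ask what can be achieved by \emph{any} procedure that controls the FDR.

\subsection{Contribution and presentation of this work}

We distinguish the class $\cF$ over which the FDR must be controlled from the smaller H\"older class to which the signal happens to belong. Suppose that $f\ge\rho$ on a set of small volume $v$. Theorem~\ref{th:main} shows that two conditions decide whether this set can be discovered.

The first is that the signal can be \emph{located}. The smallest H\"older bump of height $\rho$ must have squared $L^2$ norm above $2\log(1/v)/n$, where $v$ is taken to be at least the volume of one bump. This is the threshold for telling the bump from the zero function, and the constant $2$ is exact. No allowance for bias appears in it.

The second is that the discoveries can be \emph{certified}. The data must exclude that $f$ oscillates inside the reported set at a scale that $\cF$ allows. This needs to be checked only for the set as a whole, and it becomes easier as the set grows.

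Three consequences follow. Adaptation to unknown smoothness is possible, with the exact constant, in an explicit range of smoothness and sparsity. Procedures with full power exist in models where all valid $p$-values are uninformative. And the step-up procedure is suboptimal even when the smoothness is known, however its $p$-values are chosen (Proposition~\ref{pr:p}).

The FDR guarantee holds at finite $n$, and the power statements are asymptotic. They cover smoothness at most one and volumes $v\le\exp(-(\log n)^\eps)$. Sections~\ref{s:set} and~\ref{s:tools} give the setting and the procedure. The results and their applications are in Section~\ref{s:main}, the proofs in Section~\ref{s:proof}, and the remaining gaps in Section~\ref{s:disc}.

\subsection{Relationship to non-parametric statistics}

\textit{Sharp detection.} Lepski and Tsybakov \cite{LT} and D\"umbgen and Spokoiny \cite{DS} found the exact constant for testing $f=0$ against H\"older alternatives in supremum norm; see Datta and Sen \cite{DaS} for $d>1$. Our first boundary reduces to that constant when $v$ is very small. Those results concern a global hypothesis, or the presence of signal somewhere in a window. Here the reported points themselves must be non-null.

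\textit{Honest confidence sets.} Estimating the $L^2$ error of a pilot estimator is the standard route to adaptive confidence balls (Baraud \cite{Ba}, Robins and van der Vaart \cite{RV}). Cai, Low and Ma \cite{CLM} obtained adaptive bands that cover the function at most points, and Hoffmann and Nickl \cite{HN} studied coverage at all points. Our certification step is a localized form of the $L^2$ idea, and the matching lower bound uses Ingster's method of random perturbations \cite{In}. Putting $v=1$ in our second condition gives back the familiar rate $n^{-2s/(4s+d)}$ and the range $\beta\le2s$. Those guarantees do not control the FDR of a small rejection set, which could lie entirely where the band fails.

\textit{Related work.} The volume FDR is due to Perone Pacifico \textit{et al.} \cite{PP1}, who treat smoothing bias in \cite{PP2} by shaving the rejected clusters. Testing clusters and then trimming them was proposed by Benjamini and Heller \cite{BHe}, and screening followed by cleaning on independent data by Wasserman and Roeder \cite{WR}. Our first two steps follow these patterns. Armstrong \cite{Ar} observed that FDR procedures can use tests that are valid only on average. Optimal power under FDR control is well understood for sparse sequences \cite{AC,RRJW,ACR}, where there is no bias, and our first lower bound is of the type used there. Reeve, Cannings and Samworth \cite{RCS} study the selection of a level set when no false point is tolerated. We know of no earlier sharp boundary for the volume FDR.

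\section{Setting}\label{s:set}

\subsection{Model and error criteria}

Let $\cH=\R^d/\mathbb Z^d$, with Lebesgue measure $\Lambda$ and Euclidean distance $|t-y|$. For an unknown $f\in L^2(\cH)$ and a standard white noise $W$, we observe
\[
Y(g)=\int fg\,d\Lambda+n^{-1/2}W(g),\qquad g\in L^2(\cH).
\]
A procedure is a random set $R\subset\cH$ with jointly measurable indicator. It may depend on $Y$ and on auxiliary randomization. With $0/0=0$, put
\[
\FDP(R,f)=\frac{\Lambda(R\cap\{f\le0\})}{\Lambda(R)},\qquad
\Pow_\rho(R,f)=\frac{\E_f\,\Lambda(R\cap\{f\ge\rho\})}{\Lambda(f\ge\rho)},
\]
and $\FDR(R,f)=\E_f\FDP(R,f)$. The level $\alpha\in(0,1)$ is fixed throughout.

\subsection{Regularity classes}

Fix $s\in(0,1]$, $q\in[1,\infty]$ and $M>0$. The model is the Nikolskii ball
\[
\cF=\cF(s,q,M)=\bigl\{f\in L^2(\cH):\ \|f(\cdot+y)-f\|_q\le M|y|^s\text{ for }y\in\R^d,\ |y|\le1\bigr\}.
\]

\begin{definition}
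A procedure $R$ is \emph{honest} if $\FDR(R,f)\le\alpha$ for every $f\in\cF$.
\end{definition}

\begin{example}
For $q=\infty$, $\cF$ is a H\"older ball. For $s=q=1$, it contains every square integrable function of total variation at most $M$, and in particular images with edges.
\end{example}

Let $\Sigma(\beta,L)$ be the set of functions with $|f(t)-f(y)|\le L|t-y|^\beta$ for all $t,y$. It is contained in $\cF$ if $s\le\beta\le1$ and $L\le M$. For $\rho,v>0$, the signal class and the worst-case power are
\[
\cS(\rho,v)=\{f\in\Sigma(\beta,L):\Lambda(f\ge\rho)\ge v\},\qquad
\Pow(R)=\inf_{f\in\cS(\rho,v)}\Pow_\rho(R,f).
\]
There is no margin condition, and no assumption on the sign of $f$ outside $\{f\ge\rho\}$.

\section{Main concepts and tools}\label{s:tools}

\subsection{Two critical quantities}

Let $\omega_d$ be the volume of the unit ball and
\[
c_\beta=\int_{\R^d}(1-|y|^\beta)_+^2\,dy=\frac{2\beta^2\omega_d}{(d+\beta)(d+2\beta)}.
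\]
The bump $(\rho-L|y|^\beta)_+$ has squared norm $c_\beta L^{-d/\beta}\rho^{2+d/\beta}$. The \emph{location boundary} is
\begin{equation}\label{e:rho}
\rho_n^*=\left(\frac{2L^{d/\beta}\log(1/\bar v)}{c_\beta\,n}\right)^{\beta/(2\beta+d)},
\qquad \bar v=v\vee n^{-d/(2\beta+d)} .
\end{equation}
The \emph{certification index} of a set of volume $w$ at amplitude $\rho$ is
\begin{equation}\label{e:Gamma}
\Gamma_n(\rho,w)=n\rho^2\,w^{1/2}\,(\rho w^{1/q})^{d/(2s)} .
\end{equation}
To interpret it, note that $\cF$ allows oscillations of amplitude $\rho$ on a volume $w$ down to the scale $(\rho w^{1/q})^{1/s}$. The index is the signal-to-noise ratio of a chi-square test for such oscillations.

\subsection{The procedure}\label{s:proc}

Assume $n\ge2000$, and put $\ell=\log n$ and $\lambda=(\log\ell)^5$. The procedure has two inputs: a number $\delta\in(0,1/2)$, and a non-empty set $\cK$ of integer pairs $(j,J)$ with $2\le j\le2\ell$ and $j\le J\le\ell^2$. Let $\cJ$ be the set of first coordinates of $\cK$. The \emph{default procedure} $\widehat R$ uses $\delta=1/\log\ell$ and all such pairs.

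Let $\cD_j$ be the partition of $\cH$ into dyadic cubes of side $2^{-j}$, and $\Pi_j$ the operator that averages over these cubes. Thus $\Pi_jY$ equals $Y(\ind_Q)/\Lambda(Q)$ on $Q\in\cD_j$. For a dyadic cube $Q$, the \emph{window} $Q^+$ is the union of $Q$ and its $3^d-1$ neighbours of the same size.

We first split $Y$ into independent observations $Y^1,Y^2,Y^3$ of $f$, with sample sizes $n_1=(1-2\delta)n$ and $n_2=n_3=\delta n$. To do so, take independent auxiliary white noises $W',W''$ and an orthogonal matrix $O$ with first column $(\sqrt{n_k/n})_{k\le3}$, and set $Y^k=Y+n_k^{-1/2}(O_{k2}W'+O_{k3}W'')$.

\medskip\textit{Step 1: screening.} For $j\in\cJ$ and integers $2\le i\le j$, $1\le z\le\ell$, let $A_{j,i,z}$ be the union of the windows $Q^+$, $Q\in\cD_i$, such that
\[
S_{j,Q}:=\sqrt{n_1}\,\|(\Pi_jY^1)_+\|_{L^2(Q^+)}\ge z .
\]

\textit{Step 2: delineation.} Put $\hat f_j=\Pi_jY^2$, $r_j=(\lambda2^{jd}/n)^{1/2}$ and
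\[
C_{j,i,z}=A_{j,i,z}\cap\{\hat f_j\ge r_j\}.
\]
Call $(j,i,z)$ \emph{admissible} if $\Lambda(A_{j,i,z})\le\ell^2\Lambda(C_{j,i,z})$. Let $C_j$ be the union of the sets $C_{j,i,z}$ over admissible triples with first coordinate $j$, and put
\[
U_j=\bigcup_{j'\in\cJ,\ j'\ge j}C_{j'},\qquad N_j=C_j\setminus U_{j+1}.
\]
The sets $N_{j'}$, $j'\ge j$, form a partition of $U_j$.

\medskip\textit{Step 3: certification.} For $(j,J)\in\cK$, let $\cP$ be the partition of $N_j$ into its non-empty intersections with the cubes of $\cD_J$. Let $k_{j,J}$ be its cardinality and $\Pi_\cP$ the associated averaging operator. With $x=\delta^{-1}+\log(2|\cK|/\alpha)$ and $M'=d2^dM$, define
\begin{align*}
X_{j,J}&=\delta n\,\|\Pi_\cP Y^3-\hat f_j\|^2_{L^2(N_j)},\\
\hat\theta_{j,J}&=2\bigl(X_{j,J}-k_{j,J}+2\sqrt{k_{j,J}\,x}+4x\bigr)_+,\\
B_j&=\min_{J:(j,J)\in\cK}\left\{\frac{4\hat\theta_{j,J}}{\delta nr_j^2}+\Bigl(\frac{4M'2^{-Js}}{r_j}\Bigr)^q\right\}.
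\end{align*}
Here $y^\infty$ means $0$ for $y<1$ and $\infty$ otherwise, and $B_j=0$ if $N_j$ is empty. The output is $R=U_j$ for the smallest $j\in\cJ$ such that
\begin{equation}\label{e:pass}
\sum_{j'\in\cJ,\ j'\ge j}B_{j'}\le\frac\alpha2\,\Lambda(U_j),
\end{equation}
and $R=\varnothing$ if there is no such $j$.

\medskip
Only Step~1 pays for searching the whole domain. It asks whether there is signal somewhere in a window, so it needs no bias correction. Step~2 has to be accurate only on most of the selected region. It can therefore use a small part of the data and a resolution at which the bias of a regular signal is negligible. Step~3 protects against signals that are not regular.

\subsection{Procedures based on $p$-values}

A jointly measurable process $(p_t)_{t\in\cH}$ is \emph{valid} on a class if $\P_f(p_t\le u)\le u$ for all $t$, all $u\in[0,1]$ and all continuous $f$ in the class with $f(t)\le0$. A procedure is \emph{self-consistent} if $R\subset\{t:p_t\le\alpha\Lambda(R)\}$. Both step-up procedures of \cite[Theorem~4.1]{BDR} have this property when their weight function is constant.

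\section{The discovery boundary}\label{s:main}

\subsection{Main result}

\begin{theorem}\label{th:main}
\textup{(i)} For every $n\ge2000$ and all inputs $(\delta,\cK)$, the procedure of Section~\ref{s:proc} satisfies $\P_f(\FDP(R,f)>\alpha/2)\le\alpha/2$ for all $f\in\cF$. In particular, it is honest.

Now fix $\beta\in[s,1]$, $L\in(0,M]$ and $\eps\in(0,1)$. Let $\rho=\rho_n\in(0,1]$ and $0<v=v_n\le\exp(-(\log n)^\eps)$, and write $\Gamma_n=\Gamma_n(\rho,v\vee\rho^{d/\beta})$.
\begin{enumerate}
\item[\textup{(ii)}] If $\rho\ge(1+\eps)\rho_n^*$ and $\Gamma_n\to\infty$, there are honest procedures with $\Pow(R_n)\to1$.
\item[\textup{(iii)}] If $\rho\ge(1+\eps)\rho_n^*$ and $\Gamma_n\ge(\log\log n)^{4+d/s}$, then $\Pow(\widehat R)\to1$. The procedure $\widehat R$ does not depend on $\beta,L,\eps,\rho$ or $v$.
\item[\textup{(iv)}] If $\rho\le(1-\eps)\rho_n^*$, or if $\Gamma_n\to0$, then all honest procedures satisfy $\limsup_n\Pow(R_n)\le\alpha$.
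\end{enumerate}
\end{theorem}

Power $\alpha$ is achieved by ignoring the data and rejecting everything with probability $\alpha$. The transition is thus from trivial power to full power.

Parts (ii) and (iii) come from a statement about individual signals, which does not depend on the shape of their bumps. Fix $K\ge1$. Consider numbers $\rho\in(0,1]$, $v\in[1/n,\exp(-\ell^{1/K})]$ and $w\in[v,1]$, and define $h$ by $n\rho^2h^d=2\log(1/v)$. For a function $f$, put
\[
T=\Bigl\{t:\ f(t)\ge\rho/K,\quad n\int_{|y-t|\le Kh}f_+^2(y)\,dy\ge2(1+1/K)^2\log(1/v)\Bigr\}.
\]
We use the following conditions:
\begin{gather}
h\le1/(8K),\quad\text{and}\quad|f(t)-f(y)|\le K\rho\,(|t-y|/h)^{1/K}\ \text{ whenever }|t-y|\le h;\tag{A1}\\
\Lambda(T)\ge w;\tag{A2}\\
\Gamma_n(\rho,w)\ge K^{-1}\delta^{-4-d/s}.\tag{A3}
\end{gather}

\begin{theorem}\label{th:gen}
Let $\delta=\delta_n\to0$ with $\delta\ge1/\log\ell$. There is a choice of a one-element set $\cK$, not depending on $f$, such that
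\[
\inf_{t\in T}\P_f(t\in R)\longrightarrow1
\]
uniformly over all $(\rho,v,w,f)$ satisfying \textup{(A1)--(A3)}. If $\delta=1/\log\ell$, the same holds for the default procedure $\widehat R$.
\end{theorem}

Lemma~\ref{l:loc} below shows that the constant $2$ in the definition of $T$ cannot be lowered, whatever the shape of the bumps. We next describe the limits of individual tests.

\begin{proposition}\label{pr:p}
Keep the notation and assumptions of Theorem~\ref{th:main}, and put $s_0=s-d/q$. Let $R_n$ be self-consistent for some process $(p_t)$.
\begin{enumerate}
\item[\textup{(a)}] If $(p_t)$ is valid on $\cF$ and $s_0<0$, then $\P_f(p_t\le u)\le u$ for all $t,u$ and every continuous $f\in\cF(s,q,M/2)$, whatever the value of $f(t)$.
\item[\textup{(b)}] Let $(p_t)$ be valid on $\cF$ and $\rho\to0$. If $s_0\le0$, or if $s_0>0$ and $n\rho^{2+d/s_0}\to0$, then $\limsup_n\Pow(R_n)\le\alpha$.
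\item[\textup{(c)}] Suppose only that $(p_t)$ is valid on $\Sigma(\beta,L)$ and that $R_n$ controls the FDR at level $\alpha$ on $\Sigma(\beta,L)$. If $\rho\le(1-\eps)2^{d/(2\beta+d)}\rho_n^*$, then $\limsup_n\Pow(R_n)\le\alpha$.
\end{enumerate}
\end{proposition}

\subsection{Applications}

\subsubsection{Known smoothness}

Let $s=\beta$ and $q=\infty$. For $\rho\ge\rho_n^*$ we have $\Gamma_n\ge n\rho^{2+d/\beta}$, which is at least of order $(\log n)^\eps$. The second condition is then automatic.

\begin{corollary}
In Theorem~\ref{th:main}, let $(s,q)=(\beta,\infty)$. Then $\widehat R$ has power tending to one for $\rho\ge(1+\eps)\rho_n^*$, and no honest procedure has limiting power above $\alpha$ for $\rho\le(1-\eps)\rho_n^*$.
\end{corollary}

For Lipschitz signals in dimension one, the example of \cite[Section~4.2.2]{BDR}, the boundary is $(3L\log(1/\bar v)/n)^{1/3}$. By Proposition~\ref{pr:p}(c), a step-up procedure needs at least $6$ in place of $3$. In general the loss corresponds to a factor $2^{d/\beta}$ in sample size, which is $8$ for Lipschitz signals in dimension three.

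\subsubsection{Unknown smoothness}

Put
\[
\kappa_c=\frac{d\,(2s-\beta)}{(2\beta+d)(s+d/q)} .
\]

\begin{corollary}\label{c:adapt}
In Theorem~\ref{th:main}, let $(s,q)\ne(\beta,\infty)$ and $v=n^{-\kappa}$ with $\kappa>0$. If $\kappa<\kappa_c$, then $\widehat R$ has power tending to one for $\rho\ge(1+\eps)\rho_n^*$, as if $(\beta,L)$ were known. If $\kappa>\kappa_c$, there is $c>0$ such that no honest procedure has limiting power above $\alpha$ for $\rho\le n^c\rho_n^*$.
\end{corollary}

\begin{proof}
We have $\kappa_c<d/(2\beta+d)$. At $\rho=\rho_n^*$,
\[
\frac{\log\Gamma_n}{\log n}\longrightarrow\frac{s+d/q}{2s}\Bigl(\kappa_c-\min\Bigl\{\kappa,\frac d{2\beta+d}\Bigr\}\Bigr).
\]
Moreover $\Gamma_n$ increases with $\rho$, at most like a fixed power of it. Apply Theorem~\ref{th:main}(iii) and~(iv).
\end{proof}

Even when full adaptation fails, $\widehat R$ gains a power of $n$ over self-consistent procedures. Indeed, for every $v$ we have $\Gamma_n\ge n\rho^{2+e}$, where $e=\frac d{2\beta}+\frac d{2s}(1+\frac d{\beta q})$. If $0<s_0<\beta$, both $e$ and $d/\beta$ are strictly smaller than the exponent $d/s_0$ of Proposition~\ref{pr:p}(b).

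\subsubsection{Images of bounded variation}

Let $d=2$ and $s=q=1$. By Proposition~\ref{pr:p}(a), every valid $p$-value is uninformative, so the method of \cite{BDR} has nothing to combine. The procedure $\widehat R$ controls the FDR for all images of total variation at most $M$. For $L$-Lipschitz signals, $L\le M$, we get $\kappa_c=1/6$. Thus if $v=n^{-\kappa}$ with $\kappa<1/6$, the power of $\widehat R$ tends to one as soon as
\[
\rho\ge(1+\eps)\Bigl(\frac{12L^2\kappa\log n}{\pi n}\Bigr)^{1/4}.
\]
The constant would be optimal even if the image were known to be $L$-Lipschitz.

\section{Proofs}\label{s:proof}

\subsection{Control of the FDR: Theorem~\ref{th:main}(i)}

Condition on $(Y^1,Y^2)$. For $(j,J)\in\cK$ with $N_j\ne\varnothing$, the variable $X_{j,J}$ is non-central chi-square with $k_{j,J}$ degrees of freedom and non-centrality
\[
\theta_{j,J}=\delta n\|\Pi_\cP f-\hat f_j\|_{L^2(N_j)}^2,
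\]
because $\hat f_j$ is constant on the pieces of $\cP$. By Lemma~\ref{l:chi}, with probability at least $1-|\cK|e^{-x}\ge1-\alpha/2$, we have $\theta_{j,J}\le\hat\theta_{j,J}$ for all these pairs.

If $t\in N_j$ and $f(t)\le0$, then $\hat f_j(t)-f(t)\ge r_j$. Hence $|\Pi_\cP f-\hat f_j|$ or $|f-\Pi_\cP f|$ is at least $r_j/2$ at $t$. Markov's inequality and Lemma~\ref{l:app} give
\[
\Lambda(N_j\cap\{f\le0\})\le\frac{4\theta_{j,J}}{\delta nr_j^2}+\Bigl(\frac{4M'2^{-Js}}{r_j}\Bigr)^q .
\]
On the above event, the left side is at most $B_j$ for every $j$, and \eqref{e:pass} yields $\FDP\le\alpha/2$.\qed

\subsection{Proof of Theorem~\ref{th:gen}}

Constants in $O(\cdot)$, $\lesssim$ and $\asymp$ depend only on $K,d,s,q,M,\alpha$. All limits are uniform in $(\rho,v,w,f)$, and $n$ is large. Put $u=\sqrt{2\log(1/v)}$, so that $2\ell^{1/K}\le u^2\le2\ell$.

\medskip\textit{Choice of scales.} Define integers $j_*$, $i_*$, $z_*$ by
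\[
r_{j_*}\le\delta\rho<r_{j_*+1},\qquad Kh\le2^{-i_*}<2Kh,\qquad z_*=\lceil(1+1/(2K))u\rceil,
\]
and write $r=r_{j_*}\asymp\delta\rho$. Then
\[
2^{-j_*d}\asymp\frac{\lambda}{\delta^2u^2}\,h^d\le(\log\ell)^7\ell^{-1/K}h^d .
\]
Together with $r\le1$, this shows that $2\le i_*\le j_*\le2\ell$. Also $z_*\le\ell$. By (A1), the oscillation of $f$ on a cube of $\cD_{j_*}$ is at most $\rho\ell^{-c}$ for some $c>0$. Hence
\begin{equation}\label{e:osc}
\text{$f$ oscillates by at most $\delta r$ on each cube of $\cD_j$, for every $j\ge j_*$.}
\end{equation}
Let $J_*$ be the least non-negative integer with $4M'2^{-J_*s}\le\delta w^{1/q}r$. Then
\begin{equation}\label{e:J}
2^{J_*}\lesssim(\delta^2\rho w^{1/q})^{-1/s},
\end{equation}
and $J_*\le\ell^2$ because $\rho\ge n^{-1/2}$ and $w\ge1/n$. The one-element set in the theorem is $\cK=\{(j_*,J_*\vee j_*)\}$. For this set, and for the default procedure, $x=O(1/\delta)$. We treat both cases together.

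\medskip\textit{The triple $(j_*,i_*,z_*)$ is admissible.} Write $A$ and $C$ for the sets of this triple, and call the cubes of $\cD_{j_*}$ \emph{cells}. A window $Q^+$, $Q\in\cD_{i_*}$, consists of $D\asymp\delta^2u^2/\lambda$ cells, and $\sqrt{n\Lambda(Q^+)}\,r=O(\delta u)$. The positive part is $1$-Lipschitz, so \eqref{e:osc} gives
\begin{equation}\label{e:S}
\bigl|S_{j_*,Q}-\sqrt{n_1}\,\|f_+\|_{L^2(Q^+)}\bigr|\le\chi_Q+O(\delta u).
\end{equation}
Here $\chi_Q$ is the norm of a standard Gaussian vector in $\R^D$. It satisfies $\P(\chi_Q\ge\sqrt D+y)\le e^{-y^2/2}$ for $y\ge0$, and $\sqrt D=o(u)$.

If $t\in T\cap Q$, the ball of radius $Kh$ around $t$ lies in $Q^+$, so $\sqrt n\|f_+\|_{L^2(Q^+)}\ge(1+1/K)u$. By \eqref{e:S}, $\inf_{t\in T}\P(t\in A)\to1$.

Let $G$ be the union of the cells on which $f\ge2r$. By \eqref{e:osc}, $G$ contains $\{f\ge3r\}$, and therefore $T$. The noise $\zeta_j=\hat f_j-\Pi_jf$ is independent of $Y^1$, and at each point
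\begin{equation}\label{e:zeta}
\zeta_j/r_j\ \text{ is centred Gaussian with variance }\ (\delta\lambda)^{-1}\le\delta^2/(\log\ell)^2 .
\end{equation}
Hence, given $Y^1$, each point of $A\cap G$ belongs to $C$ with probability $1-o(1)$. In particular,
\begin{equation}\label{e:cover}
\inf_{t\in T}\P(t\in C)\to1 .
\end{equation}
By Fubini's theorem and Markov's inequality, with probability $1-o(1)$,
\begin{equation}\label{e:vol}
\Lambda(C)\ge\Lambda(A\cap G)/2\ge\Lambda(T)/4\ge w/4\ge v/4 .
\end{equation}

Call a window \emph{quiet} if $f\le3r$ on it. By \eqref{e:S}, a quiet window is selected with probability at most $\exp\{-(1+1/(4K))^2u^2/2\}=o(v)$. The windows have total volume $3^d$. So with probability $1-o(1)$ the selected quiet windows cover a volume at most $v$. Every other selected window contains a cell of $A\cap G$, and each cell lies in $3^d$ windows. Therefore, with probability $1-o(1)$,
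\[
\Lambda(A)\le v+3^dD\,\Lambda(A\cap G)\le(4+2\cdot3^dD)\Lambda(C)\le\ell^2\Lambda(C).
\]
On this event $C\subset U:=U_{j_*}$. As $C$ is a non-empty union of cells, \eqref{e:vol} gives
\begin{equation}\label{e:U}
\Lambda(U)\ge\max\{w/4,\,2^{-j_*d}\}.
\end{equation}

\textit{The pilot estimates are accurate on $U$.} For each of the at most $4\ell^3$ triples, put
\[
I_{j,i,z}=\int_{A_{j,i,z}}(\zeta_j/r_j)^2\,\ind\{|\zeta_j|>\delta r_j\}\,d\Lambda .
\]
By \eqref{e:zeta}, with $Z$ standard normal,
\[
\E[I_{j,i,z}\mid Y^1]\le\E[Z^2\ind\{|Z|>\log\ell\}]\,\Lambda(A_{j,i,z})\le\ell^{-10}\Lambda(A_{j,i,z}).
\]
So with probability at least $1-4/\ell$, all triples satisfy $I_{j,i,z}\le\ell^{-6}\Lambda(A_{j,i,z})$. For an admissible triple with $j\ge j_*$, this is at most $\ell^{-4}\Lambda(U)$. Below, sums run over $j\in\cJ$ with $j\ge j_*$. The sets $N_j$ partition $U$, and each is covered by the sets $A_{j,i,z}$ of admissible triples. Using \eqref{e:osc}, we obtain
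\begin{equation}\label{e:acc}
\sum_jr_j^{-2}\int_{N_j}(f-\hat f_j)^2\,d\Lambda\le(4\delta^2+8/\ell)\,\Lambda(U).
\end{equation}

\textit{The set $U$ is certified.} For each $j$, use $J=J_*\vee j$ in the definition of $B_j$. Since $\Pi_\cP$ is a contraction and $C_j$ is a union of cubes of $\cD_j$,
\[
\theta_{j,J}\le\delta n\int_{N_j}(f-\hat f_j)^2\,d\Lambda,\qquad k_{j,J}\le\Lambda(U)\,(2^{J_*d}+2^{jd}).
\]
By Lemma~\ref{l:chi}, outside an event of probability at most $|\cK|e^{-x}=o(1)$, every $j$ satisfies
\[
B_j\lesssim r_j^{-2}\!\int_{N_j}(f-\hat f_j)^2\,d\Lambda
+\frac{\sqrt{x\Lambda(U)2^{J_*d}}}{\delta nr_j^2}
+\frac{\sqrt{x\Lambda(U)2^{jd}}+x}{\delta nr_j^2}
+\Bigl(\frac{\delta w^{1/q}r}{r_j}\Bigr)^q .
\]
Sum over $j$ and divide by $\Lambda(U)$. The first term contributes $o(1)$ by \eqref{e:acc}. The others are geometric series, dominated by $j=j_*$. By \eqref{e:J}, \eqref{e:U} and (A3), the second contributes
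\[
O\Bigl(\frac{\delta^{-7/2}\,2^{J_*d/2}}{n\rho^2w^{1/2}}\Bigr)
=O\Bigl(\frac{\delta^{-7/2-d/s}}{\Gamma_n(\rho,w)}\Bigr)=O(\delta^{1/2}).
\]
The third contributes $O(\delta^3)$, by \eqref{e:U} and $\delta nr_j^2\ge\delta^{-4}2^{jd}$. The fourth contributes $O(\delta)$, and vanishes if $q=\infty$.

Thus \eqref{e:pass} holds at $j_*$ with probability $1-o(1)$, and then $R\supset U\supset C$. The theorem follows from \eqref{e:cover}.\qed

\subsection{H\"older signals: Theorem~\ref{th:main}(ii) and (iii)}

We check (A1)--(A3) for $f\in\cS(\rho,v)$, with $\bar v$ in the role of $v$ and $K$ a large constant. Since $\rho\ge\rho_n^*$, we have $h^d\le c_\beta(\rho_n^*/L)^{d/\beta}$. So $h\to0$ and $Lh^\beta\le c_\beta^{\beta/d}\rho$, which gives (A1).

Put $\rho'=\rho(1+\eps/2)/(1+\eps)$. If $f(t)\ge\rho'$, then $f_+(y)\ge(\rho'-L|y-t|^\beta)_+$. If this bump has radius at most $Kh$, then by \eqref{e:rho}
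\[
n\int_{|y-t|\le Kh}f_+^2\ge2(1+\eps/2)^2\log(1/\bar v).
\]
Otherwise the left side is at least $nc_\beta\rho'^2(Kh)^d=2c_\beta K^d(\rho'/\rho)^2\log(1/\bar v)$. In both cases $t\in T$ if $K$ is large enough.

So $T$ contains $\{f\ge\rho\}$, as well as the ball of radius $((\rho-\rho')/L)^{1/\beta}$ around any point of that set. This gives (A2) with $w=v\vee c\rho^{d/\beta}$ for a constant $c\in(0,1]$. We have $w\ge\bar v$ for large $n$, because $\log(1/\bar v)\to\infty$. Finally $\Gamma_n(\rho,w)\asymp\Gamma_n$. Hence (A3) holds with $\delta=1/\log\ell$ in case (iii), and with $\delta=\max\{1/\log\ell,\Gamma_n^{-1/(4+d/s)}\}$ in case (ii). Integrate the conclusion of Theorem~\ref{th:gen} over $\{f\ge\rho\}$.\qed

\subsection{The location condition is necessary}\label{s:loc}

In the next lemma all quantities except $\eps$ and $c$ may depend on $n$.

\begin{lemma}\label{l:loc}
Divide $\cH$ into a regular grid of $m$ cubes. Let $g\ge0$ be supported in one of them, with $\Lambda(g\ge\rho)\ge c/m$ for some $\rho>0$ and $c>0$. Let $\cG$ be the set of sums of $k$ translates of $g$ to distinct cubes. If $m/k\to\infty$ and $n\|g\|_2^2\le2(1-\eps)\log(m/k)$, then any procedures satisfy
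\[
\inf_{f\in\cG}\Pow_\rho(R,f)\le\sup_{f\in\cG}\FDR(R,f)+o(1).
\]
\end{lemma}

\begin{proof}
Form $k$ disjoint groups of $m'=\lfloor m/k\rfloor$ cubes, and occupy one uniformly chosen cube in each group, independently. Put $a=\sqrt n\|g\|_2$ and $\tau=\sqrt{2\log m'}$. Then $a\le(1-\eps/4)\tau$ for large $n$.

Within a group, the posterior probabilities of the cubes are proportional to $L_i=\exp(aZ_i-a^2/2)$. The $Z_i$ are independent normal variables of variance one, with mean $a$ in the occupied cube and $0$ elsewhere. With probability $1-o(1)$ they are all at most $\tau$, and then $\max_iL_i\le(m')^{1-\eps^2/16}$. For an empty cube, $L_i\ind\{Z_i\le\tau\}$ has mean $1-o(1)$ and variance at most $(m')^{1-\eps^2/16}$. By Chebyshev's inequality, $\sum_iL_i\ge m'/2$ with probability $1-o(1)$. Call a group \emph{bad} if one of its posterior probabilities exceeds $\eta=2(m')^{-\eps^2/16}$. We have shown that a group is bad with probability $o(1)$.

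Let $N=m\Lambda(R)$, and let $V$ be $m$ times the volume of the part of $R$ lying in occupied cubes. Given the data and the auxiliary randomization, the mean of $V$ is at most $\eta N$ plus the number of bad groups. Hence $\E[V/(N+k)]\le\gamma^4$ for some $\gamma=\gamma_n\to0$. With probability at least $1-\gamma^2$, we have $V\le\gamma^2(N+k)$. On this event there are two cases. If $N\le k/\gamma$, the discovered fraction of $\{f\ge\rho\}$ is at most $V/(ck)\le2\gamma/c$. If $N>k/\gamma$, then $\FDP\ge1-V/N\ge1-2\gamma^2$. In both cases the discovered fraction is at most $\FDP+o(1)$. Take expectations.
\end{proof}

Suppose now that $\rho\le(1-\eps)\rho_n^*$. Put $\rho_1=(1-\eps/2)\rho_n^*$ and $g(y)=(\rho_1-L|y|^\beta)_+$, a bump of radius $b=(\rho_1/L)^{1/\beta}$. Centre its translates in the cubes of a grid with $m=\lfloor1/(4b)\rfloor^d$ cubes. There is a constant $c>0$ with $\Lambda(g\ge\rho)\ge c/m$, and we take $k=\lceil vm/c\rceil$.

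A sum of such disjoint bumps equals their maximum, so $\cG\subset\cS(\rho,v)\subset\cF$. Moreover $k/m\asymp v\vee b^d$, whence $\log(m/k)\sim\log(1/\bar v)$, while
\[
n\|g\|_2^2=2(1-\eps/2)^{2+d/\beta}\log(1/\bar v).
\]
Lemma~\ref{l:loc} gives the first half of Theorem~\ref{th:main}(iv).

\subsection{The certification condition is necessary}

Suppose that $\Gamma_n\to0$, and put $w=v\vee\rho^{d/\beta}$. Then $\rho\to0$ and $w\to0$. Take a cube $B$ of volume $v$ and
\[
f_0(t)=\bigl(\rho-\tfrac L2\operatorname{dist}(t,B)^\beta\bigr)_+ .
\]
This function belongs to $\cS(\rho,v)\cap\cF(s,q,M/2)$ and is supported in a cube of side $O(w^{1/d})$. We prove that honest procedures satisfy
\begin{equation}\label{e:none}
\limsup_n\P_{f_0}(\Lambda(R_n)>0)\le\alpha,
\end{equation}
which gives the second half of Theorem~\ref{th:main}(iv).

Fix $\eta\in(0,1/2)$. Let $\psi:\R^d\to[0,1]$ be Lipschitz, supported in $[0,1]^d$, and equal to $1$ on a set of measure at least $1-\eta$. Let $h$ be the reciprocal of an integer, lying between $h_0$ and $2h_0$, where $h_0=K(\rho w^{1/q})^{1/s}$ and $K$ is a constant chosen below. Since $s\le\beta$, we have $h\lesssim w^{1/d}$, and $h=o(w^{1/d})$ if $q<\infty$.

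For $\sigma\in\cH$, consider the grid of mesh $h$ translated by $\sigma$, and let $\psi_Q$ be the rescaled copy of $\psi$ in its cube $Q$. The support of $f_0$ meets $m\lesssim w/h^d$ of these cubes. Summing over them, put
\[
f_\xi=f_0+\rho\sum_Q\xi_Q\psi_Q .
\]
The $\xi_Q$ are independent and centred, equal to $-1$ with probability $1-\eta$ and to $(1-\eta)/\eta$ otherwise. For large $n$, the perturbation $\varphi=f_\xi-f_0$ satisfies
\[
\|\varphi(\cdot+y)-\varphi\|_q\le C_\eta\,\rho w^{1/q}\min\{1,|y|/h\}\le C_\eta K^{-s}|y|^s,
\]
with $C_\eta$ independent of $K$. Choose $K$ so that $C_\eta K^{-s}\le M/2$. Then every $f_\xi$ lies in $\cF$.

Let $\P_\sigma$ be the resulting mixture law of the data, and $a=\sqrt n\rho\|\psi_Q\|_2$. We have $ma^4\lesssim n^2\rho^4wh^d\asymp\Gamma_n^2\to0$. If $\xi,\xi'$ are independent copies of $\xi_Q$, then
\[
1+\chi^2(\P_\sigma,\P_{f_0})=\bigl(\E\,e^{a^2\xi\xi'}\bigr)^m=(1+O(a^4))^m\to1,
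\]
uniformly in $\sigma$. So $\P_\sigma$ and $\P_{f_0}$ are at total variation distance $o(1)$.

The posterior of $\xi_Q$ depends only on one statistic $Z_Q$, with law $\mathcal N(a\xi_Q,1)$. The event $\max_Q|Z_Q|\le a^{-1/2}$ has $\P_{f_0}$-probability at least $1-2me^{-1/(2a)}$, which tends to one. On it, each posterior probability of $\{\xi_Q=-1\}$ is at least $1-2\eta$ for large $n$.

Let $I_\sigma$ be the union of the sets $\{\psi_Q=1\}$ over all cubes of the grid. On the same event, every point of $I_\sigma$ is null with posterior probability at least $1-2\eta$. Indeed $f_0\le\rho$, and $f_\xi$ vanishes outside the $m$ cubes. By honesty,
\[
\alpha\ge\E_\xi\FDR(R_n,f_\xi)\ge(1-2\eta)\,\E_{f_0}\frac{\Lambda(R_n\cap I_\sigma)}{\Lambda(R_n)}-o(1).
\]
For uniform $\sigma$, any given point belongs to $I_\sigma$ with probability at least $1-\eta$. Averaging over $\sigma$ gives
\[
\alpha\ge(1-2\eta)(1-\eta)\,\P_{f_0}(\Lambda(R_n)>0)-o(1).
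\]
Let $n\to\infty$ and then $\eta\to0$ to obtain \eqref{e:none}.\qed

\subsection{Proof of Proposition~\ref{pr:p}}

For $h<1/2$, let $\psi_h(y)=(1-|y-t|/h)_+$. It satisfies $\|\psi_h\|_2^2\lesssim h^d$, and belongs to $\cF(s,q,Ch^{-s_0})$ for a constant $C$.

(a) For small $h$, the function $f-f(t)\psi_h$ is continuous, belongs to $\cF$ and vanishes at $t$. As $h\to0$ it tends to $f$ in $L^2$, so the corresponding laws converge in total variation.

(b) The constant function $f\equiv\rho$ belongs to $\cS(\rho,v)$. Take $h=(C\rho/M)^{1/s_0}$ if $s_0>0$, and $h=1/n$ otherwise. For large $n$ the function $\rho(1-\psi_h)$ belongs to $\cF$ and vanishes at $t$, and $n\rho^2h^d\to0$. Hence $\P_f(t\in R_n)\le\P_f(p_t\le\alpha)\le\alpha+o(1)$, uniformly in $t$.

(c) Repeat the construction after Lemma~\ref{l:loc} with $\rho_1=(1-\eps/2)2^{d/(2\beta+d)}\rho_n^*$, and take any $f\in\cG$. Its support has a volume $w$ with $\log(1/w)\sim\log(1/\bar v)$. For $t\in\cH$, the function $f_t=\min\{f,L|\cdot-t|^\beta\}$ belongs to $\Sigma(\beta,L)$ and vanishes at $t$. The bumps have centres at least $4b$ apart, so $f-f_t$ involves at most one of them, say the one centred at $0$. For $A,B\ge0$,
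\[
(\rho_1-A-B)_+^2=2\iint_{a_1+a_2\le\rho_1}\ind\{A\le a_1\}\,\ind\{B\le a_2\}\,da_1\,da_2 .
\]
Apply this with $A=L|y|^\beta$ and $B=L|y-t|^\beta$, and integrate in $y$. Two balls have the largest intersection when they are concentric. Therefore
\[
n\|f-f_t\|_2^2\le n\int(\rho_1-2L|y|^\beta)_+^2\,dy=2(1-\eps/2)^{2+d/\beta}\log(1/\bar v)=:a^2 .
\]
Let $\tau=w^{1-\eps/4}$, and let $\overline\Phi$ be the standard normal tail function. By the Neyman--Pearson lemma,
\[
\sup_t\P_f(p_t\le\tau)\le\overline\Phi\bigl(\overline\Phi^{-1}(\tau)-a\bigr)\to0 .
\]
If $\Lambda(R_n)<\tau$, then $R_n\subset\{t:p_t\le\tau\}$. If $\Lambda(R_n)\ge\tau$, then $\FDP\ge1-w/\tau=1-o(1)$. Hence $\Pow_\rho(R_n,f)\le\FDR(R_n,f)+o(1)\le\alpha+o(1)$.\qed

\section{Discussion}\label{s:disc}

\subsection{Many hypotheses and one}

In Theorem~\ref{th:gen}, each point of $T$ is rejected with probability tending to one. By Proposition~\ref{pr:p}(b), this can happen at amplitudes where the best level-$\alpha$ test of that point alone has only trivial power. The two facts are compatible because $\widehat R$ does not keep its level at any prescribed point. A sufficiently narrow dip of $f$ goes unnoticed, and the guarantee is that such dips fill little of the reported set. If a statement about one given location is needed, the obstacle described in \cite{BDR} remains.

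\subsection{Remaining gaps}

We have not determined the constant in the certification condition. Nor do we know whether adaptation requires a power of $\log\log n$ there. The case $\kappa=\kappa_c$ of Corollary~\ref{c:adapt} has to be read from Theorem~\ref{th:main} directly, and the sharp behaviour for nearly constant volumes $v$ is not covered. Smoothness above one would require local polynomial fits in place of averages.

The procedure is randomized, and its tuning sequences were chosen to keep the proofs short. We make no claim about its power at moderate sample sizes. It also needs the outer class $(s,q,M)$. Theorem~\ref{th:main} measures the cost of choosing that class generously, and Corollary~\ref{c:adapt} gives a range in which there is no cost to first order.

\appendix
\section{Two auxiliary statements}

\begin{lemma}\label{l:chi}
Let $X$ be non-central chi-square with $k$ degrees of freedom and mean $k+\theta$. For $x>0$, put $\hat\theta=2(X-k+2\sqrt{kx}+4x)_+$. Then each of the inequalities
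\[
\theta\le\hat\theta,\qquad\hat\theta\le3\theta+8\sqrt{kx}+20x
\]
holds with probability at least $1-e^{-x}$.
\end{lemma}

\begin{proof}
By Birg\'e \cite[Lemma~8.1]{Bi}, each of the events
\[
\bigl\{X\le k+\theta-2\sqrt{(k+2\theta)x}\bigr\},\qquad\bigl\{X\ge k+\theta+2\sqrt{(k+2\theta)x}+2x\bigr\}
\]
has probability at most $e^{-x}$. Now use $2\sqrt{(k+2\theta)x}\le2\sqrt{kx}+\theta/2+4x$.
\end{proof}

\begin{lemma}\label{l:app}
Let $f\in\cF$, let $N$ be a finite union of dyadic cubes, and let $\cP$ be the partition of $N$ induced by $\cD_J$. Then $\|f-\Pi_\cP f\|_{L^q(N)}\le2M'2^{-Js}$, where $M'=d2^dM$.
\end{lemma}

\begin{proof}
We have $|f(t)-\Pi_Jf(t)|\le2^{Jd}\int_{|y|_\infty\le2^{-J}}|f(t+y)-f(t)|\,dy$. For such $y$, moving one coordinate at a time gives $\|f(\cdot+y)-f\|_q\le dM2^{-Js}$. By Minkowski's inequality, $\|f-\Pi_Jf\|_q\le M'2^{-Js}$. On $N$ we have $f-\Pi_\cP f=(\mathrm{Id}-\Pi_\cP)(f-\Pi_Jf)$, and $\Pi_\cP$ is a contraction of $L^q(N)$.
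\end{proof}

\end{document}
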